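\documentclass[aps,twocolumn,floatfix]{revtex4}
\usepackage{amsmath}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Pair Substitution in Markov Sequences: A Short Proof of Grassberger's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Grassberger's theorem says that Non-sequential Recursive Pair Substitution (NSRPS) turns a
first order Markov sequence into another one, and conserves the product of length and
entropy per letter. We give a short proof, for time-homogeneous chains on a finite alphabet
and any fixed number of substitutions, in the limit of infinite length. It rests on one
identity: the probability that the substituted sequence begins with an allowed word equals
the probability that the original begins with the expanded word, times a factor depending
only on the last letter. A ratio then gives the Markov property, and a logarithm gives the
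entropy. The only outside result used is the law of large numbers for finite Markov chains.
\end{abstract}

\maketitle

\section{Introduction}

The entropy of a source limits how far its messages can be compressed. It is usually hard
to measure, since it depends on the statistics of arbitrarily long words. Markov sources
are an exception, because for them the statistics of pairs suffice. It is therefore useful
to know which recodings of a message preserve the Markov property.

Throughout, a {\it Markov chain} is a time-homogeneous first order chain
$(s_1,s_2,\ldots)$ on a finite alphabet, with transition probabilities $p(k|k')$ and any
initial distribution. We write $P(w)$ for the probability that it {\it begins} with the
word $w$.

The law of large numbers for such chains reads as follows (Theorem 1.10.2 of \cite{norris},
applied to the chain of $r$-blocks). Almost surely the chain enters a closed communicating
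class, and the frequency of each word $k_1\ldots k_r$ tends to
\be
   p(k_1)\,p(k_2|k_1)\cdots p(k_r|k_{r-1}),                          \label{lln}
\ee
where $p(k)$ is the stationary distribution of that class. Under the stationary measure
(\ref{lln}), the entropy $h^{(r)}$ of a letter given its $r-1$ predecessors is the same
for all $r\ge2$. Its Shannon entropy is thus
\be
   h = h^{(2)} = -\sum_{k,k'} p(k,k')\log_2 p(k|k'),                 \label{h}
\ee
with $p(k,k')=p(k')p(k|k')$. Since $\log_2 P(s_1\ldots s_n)$ is an initial term plus a sum
over neighbouring pairs, the case $r=2$ of Eq.(\ref{lln}) gives
\be
   -\log_2 P(s_1\ldots s_n) = nh+o(n)                                \label{aep}
\ee
almost surely. For a reducible chain, $p(k)$ and $h$ always refer to the class that is
entered.

NSRPS goes back to Ebeling and Jim\'enez-Monta\~no \cite{ebeling}, and is also known as
byte-pair encoding \cite{gage}. To substitute a new letter $c$ for a pair $ab$, one scans
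the input from the left. If the unread part begins with $ab$, one writes $c$ and advances
by two letters. Otherwise one copies a letter and advances by one. The case $a=b$ is
included, so that e.g. $aaaaa$ becomes $cca$. Starting from a string $S_0$, NSRPS obtains
$S_{i+1}$ from $S_i$ by substituting a pair with the most non-overlapping occurrences.

Grassberger \cite{grass} found that if $S_0$ is Markov, then each $S_i$ is asymptotically
Markov and carries the same total information. His argument for the Markov property is a
case analysis, of which only a part is written out. Benedetto, Caglioti and Gabrielli
\cite{bcg} gave a different proof. They define the action of a substitution on ergodic
measures, and obtain the scaling of $h$ from universal codes. They then bound the change of
$h^{(2)}$, by splitting the substitution into three steps with two auxiliary letters, and
conclude from the fact that $h=h^{(2)}$ characterizes Markov measures. The scaling of $h$
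was derived again from waiting times in \cite{bccd}. The theorem also underlies the recent
renormalization group treatment of byte-pair encoding in \cite{avalos}.

Here we prove the theorem from a single formula, Eq.(\ref{key}) below, which has two close
precedents. The forbidden pairs occurring in it are given in \cite{bcg}, along with
formulas for the {\it stationary} word probabilities after a substitution. These need
corrections at both ends of the word, and alternating infinite series when $a=b$. Phan
{\it et al.} \cite{phan} compare prefixes of a tokenized string with prefixes of the
original. They point out that an unmerged letter carries information about its successor,
and compute the resulting chain for a two-letter source with $aa$ merged.

We too work with prefixes. The scan then has a known starting point, so that only one
correction is left, and it is the same for $a=b$ as for $a\ne b$. No stationary measure has
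to be computed, and no coding theorem or entropy inequality is needed. The proof and two
examples are in Sec.~II, and its scope is discussed in Sec.~III.

\section{NSRPS for Markov sequences}

Consider first one substitution $ab\to c$, applied to an infinite Markov chain $X$. Primes
will refer to the output $X'$. For a word $w$, let $\bar w$ be its {\it expansion},
obtained by writing $ab$ for each $c$. Call a pair $xy$ {\it forbidden} if $x=a$ and
$\bar y$ begins with $b$. Finally, put
\be
   g(a)=1-p(b|a),\qquad g(x)=1\quad{\rm for}\ x\ne a.
\ee

We shall use two lemmata.

{\bf Lemma 1}: {\it Let $w=x_1\ldots x_n$. If $w$ contains a forbidden pair, then
$P'(w)=0$. Otherwise}
\be
   P'(w)=P(\bar w)\,g(x_n).                                          \label{key}
\ee

{\bf Lemma 2}: {\it $X'$ is a Markov chain. If its first $n$ letters expand to $L_n$
letters, then almost surely}
\be
   nh' = L_n h+o(n).                                                 \label{cons}
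\ee

The factor $g$ expresses the one thing that the output reveals about the unread input: an
$a$ which was left alone is not followed by $b$. Lemma 2 holds because this factor appears
only once in Eq.(\ref{key}), however long the word is.

To prove Lemma 1, note that a step of the scan writes $x$ exactly when
\begin{itemize}
\item[(i)] the unread input begins with $\bar x$, and
\item[(ii)] if $x=a$, the input letter after it is not $b$.
\end{itemize}
Apply this to $x_1,\ldots,x_n$ in turn. The conditions (i) together say that $X$ begins
with $\bar w$. Given this, condition (ii) for $x_t$ with $t<n$ says that $x_tx_{t+1}$ is
not forbidden. Condition (ii) for $x_n$ has conditional probability $g(x_n)$, because $X$
is Markov. This proves the lemma.

For Lemma 2, let $P'(wx)>0$, where $w$ may be empty. By Lemma 1, the probability that the
next output letter is $y$ vanishes if $xy$ is forbidden, and otherwise equals
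\be
   {P'(wxy)\over P'(wx)} = p(\bar y|\bar x)\,{g(y)\over g(x)} .      \label{trans}
\ee
Here $p(\bar y|\bar x)$ is the product of the one or two transition probabilities leading
from the last letter of $\bar x$ through $\bar y$. The result does not involve $w$, so $X'$
is a Markov chain.

Now take for $w$ the first $n$ letters of $X'$, so that $\bar w$ consists of the first
$L_n$ letters of $X$, with $n\le L_n\le 2n$. Almost surely $P'(w)>0$, so $g(x_n)$ is one of
at most two positive constants. The logarithm of Eq.(\ref{key}) is therefore
\be
   -\log_2P'(w) = -\log_2P(\bar w)+O(1).
\ee
Applying Eq.(\ref{aep}) to both sides gives Eq.(\ref{cons}), and Lemma 2 is proven.

Iteration leads to the theorem of \cite{grass}. Let $S_0$ be the first $N_0$ letters of a
Markov chain $X_0$. A list of $i$ substitutions turns $X_0$ into an infinite sequence
$X_i$, and $S_0$ into a string $S_i$ of length $N_i$.

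{\bf Theorem:} {\it Fix $i$. For every list, $X_i$ is a Markov chain. Let $p_i$ be its
stationary measure, as in Eq.(\ref{lln}), with entropy
\be
   h_i=h_i^{(2)}=-\sum_{k,k'}p_i(k,k')\log_2p_i(k|k').               \label{hi}
\ee
Almost surely, as $N_0\to\infty$, the word frequencies of $S_i$ tend to $p_i$, and
\be
   N_ih_i/N_0\to h_0 .                                               \label{main}
\ee
In particular, $N_i/N_0\to h_0/h_i$ if $h_0>0$. The convergence is uniform over the lists.
It therefore holds also when NSRPS chooses the list from the data, with $p_i$ and $h_i$
those of the chosen list. If $X_0$ is irreducible, $p_i$ and $h_i$ are non-random for each
list.}

For the proof, fix a list. By Lemma 2 and induction, each $X_j$ is a Markov chain, and
Eq.(\ref{hi}) is Eq.(\ref{h}).

Next, $S_j$ agrees with the beginning of $X_j$, except possibly in its last $j$ letters.
Indeed, if this holds for $j$, the two scans act identically until at most $j+1$ letters of
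$S_j$ are unread, and these produce at most $j+1$ letters of $S_{j+1}$. Since
$2^{-j}N_0\le N_j\le N_0$, the word frequencies of $S_j$ thus have the same limits as those
of $X_j$. Moreover, $S_{j+1}$ expands to $S_j$, so the first $N_{j+1}$ letters of $X_{j+1}$
expand to $N_j+O(1)$ letters. Eq.(\ref{cons}) becomes
\be
   N_{j+1}h_{j+1}=N_jh_j+o(N_0),
\ee
and summing over $j<i$ gives Eq.(\ref{main}). As $N_i\le N_0$, we have $h_i\ge h_0$, and
may divide by $h_i$ if $h_0>0$. There are only finitely many lists of length $i$. Hence
almost surely the limits hold uniformly over all of them, however the list is picked for
each $N_0$.

For the last assertion we show that if $X$ almost surely enters one fixed closed class, so
does $X'$. It suffices to find a fixed letter which almost surely occurs infinitely often
in $X'$, since the class entered must contain it. If the class of $X$ is $\{a\}$, take $c$
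when $b=a$, and $a$ otherwise. If not, by Eq.(\ref{lln}) some fixed word $def$ with
$d\ne a$ almost surely occurs infinitely often in $X$. No replaced pair begins with $d$, so
a step of the scan starts at each such $e$, and writes a letter determined by $ef$. This
completes the proof.

As an illustration, let $X_0$ consist of independent fair bits, so that $h_0=1$. For the
substitutions $01\to2$ and $00\to2$ we have $g(0)=1/2$ in both cases. Eq.(\ref{trans})
gives the transition matrices (rows $x$ and columns $y$ in the order $0,1,2$)
\be
   \begin{pmatrix} 1/2&0&1/2\\ 1/4&1/2&1/4\\ 1/4&1/2&1/4 \end{pmatrix},\quad
   \begin{pmatrix} 0&1&0\\ 1/4&1/2&1/4\\ 1/4&1/2&1/4 \end{pmatrix}.
\ee
The first has a uniform stationary distribution, so $h_1=4/3$ and $N_1/N_0\to3/4$, in
agreement with \cite{grass,bccd}. The second has stationary distribution $(1/5,3/5,1/5)$,
so $h_1=6/5$ and $N_1/N_0\to5/6$. The latter agrees with the series
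$1-1/4+1/8-\ldots$ obtained from \cite{bcg}.

\section{Conclusions}

Both parts of Grassberger's theorem follow from the fact that a pair substitution changes
the probability of an allowed prefix only by a factor attached to its last letter. The
argument also gives the new transition matrix explicitly. It shows that the substituted
infinite sequence is exactly Markov from its first letter on, and it needs no assumption of
stationarity or aperiodicity.

As in \cite{grass}, the source is Markov and the number of substitutions is held fixed
while $N_0\to\infty$. We claim nothing for $i$ growing with $N_0$. Nor do we treat the
further conjecture of \cite{grass}, that repeated substitution drives other sources towards
Markov ones. For stationary ergodic sources this was proven in \cite{bcg}, in the sense
that the rescaled $h_i^{(2)}$ tends to the entropy of the source.

\end{document}
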